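# Sampling without cycles: the worst-case error of optimal path designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the error of the best sampling design can be when the available functionals are the cycle-free paths of a network, in the model of Hallak and Mannor. For identifiable networks with $N$ random node delays, the worst case is $\Theta(N^4)$ on acyclic graphs, $2^{\Theta(N)}$ on undirected graphs, and $2^{\Theta(N\log N)}$ on directed graphs. The last rate is that of arbitrary binary functionals. It is reached in bounded degree, and also with delays on the edges. If probes may visit a node twice, the error is always $O(N^4)$. Approximating the optimal error of an identifiable directed network within a factor $N^{cN}$ is NP-hard for some $c>0$.

## 1. Introduction

An operator who wants the mean delay of every router sends probes from a source to a drain and records their total delays. Hallak and Mannor [1] treated the choice of probes as an optimal design problem. They gave a dynamic programming method for directed acyclic graphs (DAGs), and proposed it for general graphs as well. There they excluded probes with cycles, on the grounds that networks rarely permit them and that they only contribute noise. They also asked for bounds in terms of the graph. We study the limit that no sampling method can pass:

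**Problem 1.** Let $X$ be a finite set of nonzero vectors in $\mathbb Z^N$. Sampling $x\in X$ returns a normal variable with mean $\mu^\top x$ and variance $\|x\|^2$, where $\mu$ is unknown. For a distribution $p$ on $X$, put
$$M(p)=\sum_{x\in X}\frac{p(x)}{\|x\|^2}xx^\top,\qquad \mathrm{Err}(X)=\inf_p \operatorname{tr}M(p)^{-1}.$$
Call $X$ *identifiable* if it spans $\mathbb R^N$. How large can $\mathrm{Err}(X)$ be when $X$ is identifiable and consists of **all** source–drain paths of a graph?

A *path* never repeats a node, while a *walk* may. The source $s$ and drain $d$ are nonadjacent, and in directed graphs no edge enters $s$ or leaves $d$. The other nodes are *inner*. Until Section 6, a probe is the vector counting its visits to the inner nodes.

**Example 2.** Let $G_0$ be the undirected path $s,z,d$. To form $G_{k+1}$, rename the source and drain of $G_k$ as $a_1,a_2$. Add nodes $m_1,m_2,m_3,b_1,b_2$ and new terminals $s,d$. Add the edges $sa_1,\ sa_2,\ b_1b_2,\ b_1d,\ b_2d$ and the three paths
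$$a_1m_1b_1,\qquad a_2m_2b_2,\qquad a_2m_3b_1 .$$
The graph $G_k$ is planar, has maximum degree at most 5, and has $7k+1$ inner nodes.

For every $t$, the nodes can be weighted so that all $s$–$d$ paths weigh $t$. Give each $a_i$ weight $2t$, each $m_i$ weight $-t$ and each $b_i$ weight $0$. Weight the copy of $G_k$ recursively so that its paths weigh $-2t$. Along any path from $s$, the running total is then $2t$ after each $a_i$ and $t$ after each $b_i$.

In $G_k$, the node $z$ receives weight $(-2)^kt$. So its mean can move by 1 while the mean of every path moves by only $2^{-k}$. We shall see that $G_k$ is nevertheless identifiable.

Our answer to Problem 1, over networks with at most $N$ inner nodes, is as follows.

| Graphs | Paths only | Two visits per node allowed |
|---|---|---|
| Acyclic | $\Theta(N^4)$ | $\Theta(N^4)$ |
| Undirected | $2^{\Theta(N)}$ | $O(N^4)$ |
| Directed | $2^{\Theta(N\log N)}$ | $\Theta(N^4)$ |

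Section 2 reviews earlier work. Section 3 reduces the error to a condition number, and Section 4 treats binary functionals without a graph. Section 5 proves the table and the hardness result. Section 6 moves the randomness to the edges, Section 7 gives a consequence for bandit exploration, and Section 8 concludes.

## 2. Previous work

In optimal design for network tomography, one usually optimizes over a given list of paths [2, 3]. Hallak and Mannor [1] consider all paths of a graph. Their general lower bound, for functionals with at least $K<N$ ones, is $N/K+N(N-1)^2/(N-K)$, which is $O(N^3)$.

Work on freely chosen routes has concentrated on noiseless recovery [4, 5, 6]. Ma et al. [6] characterized when cycle-free paths identify the *edge* delays of an *undirected* graph. Their construction in [7] recovers each edge from a bounded number of paths, so in that model identifiability brings stability with it. Our results show that this fails for node delays and for directed graphs. We know of no earlier superpolynomial lower bound on the error when every path is available.

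For arbitrary binary matrices, Alon and Vũ [8], building on Håstad [9], showed that the inverse can have entries of size $N^{(1/2+o(1))N}$. Theorem 8 is a variant of their Fourier construction. Such a matrix does not by itself give a bad network. The graph must have no further path that spoils the example, all its auxiliary nodes must be identifiable, and it must encode a dense matrix in linear size.

We use the switch and the satisfiability reduction of Fortune, Hopcroft and Wyllie [10]. The resulting graph is not identifiable, and Lemma 15 repairs this. For undirected graphs we use the four-path identity for "cross-links" from [6]. The link between reversible edges and electrical currents goes back to Duffin [11], and Lemma 12 is related to the transitions between bipolar orientations studied in [12]. We prove the versions that we need.

## 3. The design problem

When $X$ is not identifiable, we regard $M(p)$ as an operator on $\operatorname{span}X$ and take the infimum over those $p$ that make it invertible there. The objective is then the sum of reciprocal nonzero eigenvalues, as used for grids in [1].

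**Definition 3.** A vector $w$ is *quiet* for $X$ if $|w^\top x|\le1$ for all $x\in X$. For identifiable $X$, let $\kappa(X)$ be the largest value of $\|w\|_\infty$ over quiet $w$.

The next proposition is a form of Elfving's duality [13].

**Proposition 4.**

(a) If $w\in\operatorname{span}X$ is quiet, then $\mathrm{Err}(X)\ge\|w\|^2\min_{x\in X}\|x\|^2$.

(b) If $X\subseteq\{0,1\}^N$ is identifiable, then $\kappa(X)^2\le \mathrm{Err}(X)\le N^3\kappa(X)^2$.

*Proof.* Every $p$ satisfies $w^\top M(p)w\le1/\min_x\|x\|^2$. This bounds the least eigenvalue of $M(p)$, and gives (a) and the lower bound in (b).

By linear programming duality, each unit vector can be written as $e_i=\sum_xc_{ix}x$ with $\kappa_i:=\sum_x|c_{ix}|\le\kappa(X)$. Take $p(x)=\frac1N\sum_i|c_{ix}|/\kappa_i$. For every $w$, Cauchy–Schwarz gives
$$w_i^2\le\kappa_i\sum_x|c_{ix}|(w^\top x)^2\le N^2\kappa(X)^2\,w^\top M(p)w.$$
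Since $(M^{-1})_{ii}=\max_{w\neq0} w_i^2/(w^\top Mw)$, summing over $i$ finishes the proof. ∎

**Remark 5.** Adaptive sampling and biased estimators do not avoid the lower bound. Let $w$ attain $\kappa=\kappa(X)$. The mean vectors $\mathbf 1$ and $\mathbf 1+w/\kappa$ lie in $[0,2]^N$ and differ by 1 in some coordinate. Each probe has Kullback–Leibler divergence at most $1/(2\kappa^2)$ between them. By the chain rule and Pinsker's inequality, any test using at most $\kappa^2$ adaptive probes errs with probability at least $1/4$ under one of the two.

## 4. Binary functionals

We start with the usual determinant bound.

**Proposition 6.** Every $X\subseteq\{0,1\}^N$ satisfies $\mathrm{Err}(X)\le3N^{N+2}$.

*Proof.* Let the $r$ rows of $B$ be a basis of $\operatorname{span}X$ taken from $X$. The integer matrix $BB^\top$ has determinant at least 1 and trace at most $rN$. By the AM–GM inequality, the product of its $r-1$ largest eigenvalues is at most $3N^{r-1}$. Its least eigenvalue is therefore at least $1/(3N^{r-1})$. Sampling the rows uniformly gives $M\succeq B^\top B/(rN)$, and hence error at most $3r^2N^r$. ∎

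We need a set that is almost this bad and has a short description.

**Definition 7.** A formula in conjunctive normal form, with at most three literals per clause, *describes* $Y\subseteq\{0,1\}^r$ if $Y$ is the set of restrictions of its satisfying assignments to its first $r$ variables. Its *size* is its number of variables plus its number of clauses.

The range of a Boolean circuit with $S$ binary gates and $r$ outputs has a description of size $O(S+r)$: use one variable for each input, gate and output. We allow $0\in Y$, which does not affect $\kappa(Y)$.

**Theorem 8.** For each $n=2^m\ge2$ there is an identifiable set $Y_n\subseteq\{0,1\}^{5n}$ that contains $0$, is the range of a circuit of size $O(n)$, and satisfies $\kappa(Y_n)\ge n^{n/2-1}$.

*Proof.* Identify each $i\in\{0,\dots,n-1\}$ with the set of positions of the ones in its binary expansion. Let $\chi_i(j)=(-1)^{|i\cap j|}$. The vectors $\chi_i$ form a basis of $\mathbb R^n$. Let $\chi_i^+$ and $\chi_i^-$ indicate the positive and negative entries of $\chi_i$. Let $h_i$ indicate the set $\{j:i\cap j=\emptyset\}$, so that
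$$h_i=2^{-|i|}\sum_{l\subseteq i}\chi_l .$$

Split the coordinates into five blocks of length $n$. The set $Y_n$ consists of:

- the zero vector;
- all vectors with exactly two ones, in the same position of one of the first three blocks and one of the last two;
- $y_0=(\mathbf 1,0,0,0,0)$;
- $y_i=(h_i,\chi_{i-1}^-,\chi_{i-1}^-,\chi_{i-1}^+,\chi_{i-1}^+)$ for $1\le i<n$.

A vector is orthogonal to the second family exactly when it has the form $w=(u,u,u,-u,-u)$. Put $\hat u_i=\chi_i^\top u$. Then $w^\top y_0=\hat u_0$, and for $i\ge1$ the equation $w^\top y_i=0$ reads
$$\hat u_i=2^{|i|+1}\hat u_{i-1}-\sum_{l\subsetneq i}\hat u_l. \tag{4.1}$$
This system is triangular. If $\hat u_0=0$, it forces $u=0$, so $Y_n$ is identifiable.

The solution with $\hat u_0=1$ gives a quiet $w$. We claim that $\hat u_i\ge2^{|i|}\hat u_{i-1}$ for $i\ge1$. If this holds for all earlier indices, then the earlier terms are positive and at least double at each step. The sum in (4.1) is then at most $2\hat u_{i-1}$, and $2^{|i|+1}-2\ge2^{|i|}$ proves the claim. Hence
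$$n\|u\|_\infty\ge\hat u_{n-1}\ge2^{\sum_i|i|}=n^{n/2}.$$

The circuit reads $i$ and a constant number of selector bits. It computes $i-1$ modulo $n$, and the tables of $h_i(j)$, $\chi_{i-1}^-(j)$ and $\mathbf 1\{j=i\}$ over all $j$. Each table is built one bit position at a time. A step doubles the table and costs $O(1)$ gates per entry, so the total cost is $O(n)$. Selecting the output takes $O(n)$ further gates. ∎

## 5. Paths with random node delays

### 5.1. Acyclic graphs and repeated visits

**Theorem 9.** Suppose that the paths of a directed or undirected graph with $N$ inner nodes are identifiable. Then some design on at most $2N$ walks, each visiting every node at most twice, has error at most $16N^4$. In a DAG these walks are paths.

*Proof.* Replace undirected edges by pairs of opposite edges, omitting those into $s$ or out of $d$. By identifiability, every node lies on an $s$–$d$ path. Fix a spanning tree directed away from $s$ and another directed towards $d$. Let $A_u$ and $B_v$ be the vectors of the tree paths from $s$ to $u$ and from $v$ to $d$, so that $A_s=B_d=0$. Each edge $(u,v)$ gives a walk $x_{uv}=A_u+B_v$ with at most two visits per node.

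Form an undirected graph $H$ with nodes $u^+$ for $u\ne d$ and $v^-$ for $v\ne s$. Give it an edge $u^+v^-$ for each edge $(u,v)$, and merge $s^+$ and $d^-$ into one root.

We claim that $H$ is connected. Otherwise, let $\psi$ indicate a component without the root, and put $w(v)=\psi(v^+)-\psi(v^-)$. The sum of $w$ along any $s$–$d$ path telescopes to zero, so $w=0$. Then $\psi$ is constant along every such path, and hence zero everywhere. This is a contradiction.

Choose uniformly among the $2N$ edges of a spanning tree of $H$, and sample the corresponding walk. Label $u^+$ by $A_u$ and $v^-$ by $-B_v$. Then $x_{uv}$ is the difference of the labels across its edge. Also $e_v=A_v-A_u$ when $u$ is the parent of $v$ in the tree from $s$. So $e_v$ is a signed sum of the walks along a path in the spanning tree of $H$. As $\|x_{uv}\|^2\le4N$, every $w$ satisfies
$$w_v^2\le2N\sum_{\text{tree edges}}(w^\top x_{uv})^2\le16N^3\,w^\top Mw .$$
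Thus each diagonal entry of $M^{-1}$ is at most $16N^3$. ∎

**Example 10.** The order $N^4$ is attained by a DAG with inner nodes $c_1,\dots,c_{2k},z_1,\dots,z_k$. Put $c_0=s$, and use the following edges whenever both ends exist:

- $c_i\to c_{i+1}$ and $c_i\to c_{i+2}$;
- $c_{2k-1}\to z_i$, $c_{2k}\to z_i$ and $z_i\to z_{i\pm1}$ for odd $i$;
- $z_1\to d$, and $z_i\to d$ for even $i$.

A path visits at least $k$ of the $c_i$, followed by either $z_1$ alone or a pair $\{z_i,z_{i+1}\}$. Skipping a single $c_i$ identifies its mean, and the $z_i$ are then identified in order. The vector with $w(c_i)=0$ and $w(z_i)=(-1)^ii$ is quiet. Proposition 4(a) gives $\mathrm{Err}\ge k^4/3$, with $N=3k$.

### 5.2. Undirected graphs

**Theorem 11.** The graph $G_k$ of Example 2 is identifiable, and its optimal error is at least $4^k=4^{(N-1)/7}$.

*Proof.* We show by induction that the weighting in Example 2 is the only one under which all paths weigh $t$. This is clear for $G_0$. In $G_{k+1}$, let $h$ be any route between $a_1$ and $a_2$ through $G_k$, without its ends.

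Comparing $a_1m_1b_1$ with $a_1m_1b_1b_2$ gives $w(b_2)=0$. Comparing $a_2m_2b_2$ with $a_2m_2b_2b_1$ gives $w(b_1)=0$. Comparing the same two short paths with $a_2ha_1m_1b_1$ and $a_1ha_2m_2b_2$ gives $w(a_1)=w(a_2)=-w(h)$. Call this common value $a$.

The three paths with three inner nodes give $w(m_i)=t-a$. The path $a_1m_1b_1m_3a_2m_2b_2$ then gives $2a+3(t-a)=t$, so $a=2t$. Every route through $G_k$ therefore weighs $-2t$, and the induction hypothesis applies.

Taking $t=0$ proves identifiability. Taking $t=1$ gives $\kappa\ge2^k$, and Proposition 4 applies. ∎

For the upper bound, we replace the path equations by equations with at most four terms. In the next lemma, a path is identified with the indicator vector of its edges.

**Lemma 12.** Let $G=(V,E)$ be an undirected multigraph in which every node and edge lies on an $s$–$d$ path. Here $s$ and $d$ may be adjacent. There is an acyclic orientation in which every edge lies on a directed $s$–$d$ path, and a family $\mathcal Q$ of directed paths, with the following properties.

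(i) Each $Q\in\mathcal Q$ satisfies $2Q=P_1+P_2-P_3-P_4$ for some $s$–$d$ paths $P_1,\dots,P_4$ of $G$.

(ii) Suppose that $\phi:V\to\mathbb R$ takes equal values at the two ends of each $Q\in\mathcal Q$. Give each edge oriented $u\to v$ the weight $\phi(v)-\phi(u)$, whichever way it is traversed. Then every $s$–$d$ path of $G$ weighs $\phi(d)-\phi(s)$.

*Proof.* We use induction on $|V|$. If there are no inner nodes, orient every edge towards $d$ and take $\mathcal Q=\emptyset$.

*Case 1: some nonempty proper subset $U$ of the inner nodes has at most two outside neighbours.* It then has exactly two, $a$ and $b$. Let $B$ be the graph formed by the edges meeting $U$. An $s$–$d$ path either uses no edge of $B$ or uses exactly one $a$–$b$ path in it. Let $G'$ be obtained by replacing $B$ with a new edge $e=ab$. Both $G'$ and $B$, the latter with terminals $a,b$, satisfy the hypothesis and have fewer nodes.

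Apply induction to $G'$, and name $a,b$ so that $e$ points to $b$. Then apply induction to $B$, and combine the two orientations. Fix a directed $a$–$b$ path $R$ in $B$. Let $\mathcal Q$ be the union of the two families, with $e$ replaced by $R$.

The identities (i) for $G'$ survive this replacement. For those of $B$, extend all four paths by the same $P-e$, where $P$ is an $s$–$d$ path of $G'$ through $e$. The extensions cancel. For (ii), every $a$–$b$ path in $B$ weighs $\phi(b)-\phi(a)$. This is the weight of $e$, so the statement for $G'$ applies.

*Case 2: every nonempty proper subset of the inner nodes has at least three outside neighbours.* For conductances $c\in(0,\infty)^E$, let $\pi_c$ be the electrical potential with $\pi_c(s)=0$ and $\pi_c(d)=1$. Call an edge *live* if its ends have different potentials, and call a node live if it meets a live edge. By conservation of current, every live node lies on an $s$–$d$ path along which $\pi_c$ strictly increases. Call $c$ *good* if all nodes are live.

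We claim that the bad vectors $c$ lie in finitely many smooth images of open subsets of $\mathbb R^{|E|-2}$. Some inner node is live, since an $s$–$d$ path through an inner node has a live edge. If $c$ is bad, a connected component of the non-live nodes therefore has three distinct live neighbours. These have equal potentials. They are inner nodes, because $s$ and $d$ are the only live nodes at potentials 0 and 1.

Fix these three nodes and the live subgraph $(V_H,E_H)$, which is connected. There are finitely many choices. On a live edge, conductance is current divided by potential difference. So $c$ is a smooth function of:

- the conductances of the other edges, which give $|E|-|E_H|$ parameters;
- the potentials of the live inner nodes, three of them equal, which give $|V_H|-4$ parameters;
- the currents on $E_H$, conserved at the inner nodes, which give $|E_H|-|V_H|+2$ parameters.

The total is $|E|-2$, as claimed. In particular, almost every $c$ is good. Moreover, the rays from a fixed good point through bad points cover a null set, since they are described by $|E|-1$ parameters. Hence any two nonempty open subsets of $(0,\infty)^E$ are joined by a segment of good points.

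Order the nodes by one good potential, breaking ties arbitrarily, and orient all edges upwards. Every inner node has an entering and a leaving edge, so the orientation is as required. Let $\mathcal Q$ consist of the single edges that $s$–$d$ paths traverse in both directions. A path can go against the orientation only on these edges, so the sum in (ii) telescopes.

To prove (i), let $e=uv\in\mathcal Q$. Put conductance 1 on an $s$–$d$ path that traverses $e$ from $u$ to $v$, and conductance $\varepsilon$ elsewhere. Since $\pi_c$ minimizes energy, its restriction to this path tends to the linear potential as $\varepsilon\to0$. Thus $\pi_c(u)<\pi_c(v)$ on a nonempty open set. By symmetry, the reverse inequality holds on another.

On a good segment between these two sets there is a point with $\pi_c(u)=\pi_c(v)$. At that point, choose strictly increasing paths $S_u,S_v$ from $s$ to $u,v$, and $T_u,T_v$ from $u,v$ to $d$. Apart from $u$ and $v$, the first two lie below the common potential and the last two lie above it. So
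$$P_1=S_ueT_v,\qquad P_2=S_veT_u,\qquad P_3=S_uT_u,\qquad P_4=S_vT_v$$
repeat no node, and $P_1+P_2-P_3-P_4=2e$. ∎

**Theorem 13.** Every identifiable undirected graph with $N$ inner nodes has optimal error at most $64N^5\,16^N$.

*Proof.* Discard any edge on no $s$–$d$ path, and apply Lemma 12. Consider the following system in the $2N$ unknowns $w(v),\phi(v)$, where both functions are fixed to zero at $s$ and $d$:
$$\begin{aligned}w(u)+w(v)+\phi(u)-\phi(v)&=0&&\text{for each edge }u\to v,\\ \phi(b)-\phi(a)&=0&&\text{for each }Q\in\mathcal Q\text{ from }a\text{ to }b.\end{aligned}\tag{5.1}$$
Under the edge weights $\omega(uv)=w(u)+w(v)$, a path $x$ weighs $2w^\top x$. By (ii), a solution of (5.1) therefore has $w^\top x=0$ for all paths. Identifiability gives $w=0$, and then $\phi=0$. So the system has rank $2N$.

Now let $w$ be quiet, so that $|\omega(P)|\le2$ for every $s$–$d$ path $P$. For each inner node $v$, define $\phi(v)$ as the $\omega$-weight of a fixed directed path from $s$ to $v$. Two directed paths from $s$ to $v$ have a common extension to $d$, so their weights differ by at most 4. It follows that every directed path $R$ from $a$ to $b$ satisfies
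$$|\omega(R)-\phi(b)+\phi(a)|\le4.$$
By (i), $|\omega(Q)|\le4$ for $Q\in\mathcal Q$. Thus $(w,\phi)$ satisfies every equation of (5.1) with error at most 8.

Choose $2N$ independent equations. Their matrix is integral and its rows have norm at most 2. By Cramer's rule and Hadamard's inequality, the entries of its inverse are at most $2^{2N-1}$ in absolute value. Hence $\|w\|_\infty\le8N4^N$, and Proposition 4(b) finishes the proof. ∎

### 5.3. Directed graphs

We now transfer any set with a short description to a graph. The first step is the reduction of [10], with an account of all its $s$–$d$ paths.

**Lemma 14.** From a formula of size $S$ describing $Y\subseteq\{0,1\}^r$, one can construct in polynomial time a directed graph with $O(S)$ nodes, $r$ of them marked. Its in- and out-degrees are at most 3. The restrictions of its path vectors to the marked nodes form exactly the set $Y\cup\{0\}$.

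*Proof.* We may assume that there is at least one clause. Number the occurrences of literals $1,\dots,K$. Take nodes $D_0=s,D_1,\dots,D_K$ and $U_0=d,U_1,\dots,U_K$. Occurrence $j$ has a *switch* with six nodes $a^b,f^b,g^b$, where $b\in\{0,1\}$. For each $b$, the switch has the edges
$$D_{j-1}\to a^b\to f^b\to D_j,\qquad U_j\to g^b\to a^{1-b}\to U_{j-1}, \tag{5.2}$$
and the edge $f^b\to g^b$, called *channel* $b$. A path that uses the two routes (5.2) puts the switch in *state* $b$.

The *core* runs from $D_K$ to $U_K$ through a series of stages, separated by new nodes.

- Each variable has a stage with two parallel tracks, one for each truth value. A track begins with a new node. It then passes through channel 0 of every occurrence that this value makes false.
- Each clause has a stage with one track for each of its literals, passing through channel 1 of that occurrence.

Mark the first node of the true track for each of the first $r$ variables. Call the core edges other than channels *links*. Links enter switches only at $f$-nodes and leave them only at $g$-nodes.

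An $s$–$d$ path without a link contains no marked node. Let $P$ be an $s$–$d$ path with a link. We show by induction on $j$ that $P$ starts with the descending routes (5.2) of switches $1,\dots,j$ and ends with the matching ascending routes.

Suppose this holds for $j-1$. The successor of $D_{j-1}$ is some $a^b$. The predecessor of $U_{j-1}$ cannot be the same node, or $P$ would have no link. So it is $a^{1-b}$. This forces $f^b$ to follow $a^b$, and $g^b$ to precede $a^{1-b}$. The edge $f^b\to g^b$ would again complete $P$ without a link. So $D_j$ follows $f^b$, and $U_j$ precedes $g^b$, as required.

The rest of $P$ runs from $D_K$ to $U_K$. In a switch in state $b$, only $f^{1-b}$ and $g^{1-b}$ remain, and they can be used only as channel $1-b$. So the rest of $P$ is a core path that uses at most one channel of each switch. Conversely, every such core path extends to an $s$–$d$ path by a suitable choice of states.

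These core paths are exactly the choices of an assignment together with a true literal in each clause. Finally, a path $s\to a^0\to d$ supplies the zero vector. ∎

This graph is not identifiable: for instance, $D_j$ and $U_j$ always occur together. Joining an auxiliary node directly to $s$ and $d$ would let paths bypass the switches. The following operation exposes one node without that effect.

**Lemma 15.** Let $v$ be an inner node of a directed graph. To *tap* $v$, rename the source and drain as $\alpha,\beta$, add new terminals $s,d$, and add the edges
$$s\to\alpha,\quad s\to\beta,\quad \alpha\to d,\quad \beta\to d,\quad \alpha\to\beta,\quad \beta\to v,\quad v\to\alpha .$$
The sets of inner nodes of the resulting $s$–$d$ paths are exactly $\{\alpha\}$, $\{\beta\}$, $\{\alpha,\beta\}$, $\{\alpha,\beta,v\}$, and the old sets with $\alpha$ and $\beta$ added.

*Proof.* The first and last inner nodes of a path belong to $\{\alpha,\beta\}$. If they coincide, the path has one inner node. A path from $\alpha$ to $\beta$ can use neither $v\to\alpha$ nor $\beta\to v$, so it is an old path or the new edge. On a path from $\beta$ to $\alpha$, both the successor of $\beta$ and the predecessor of $\alpha$ must be $v$. That path is therefore $\beta,v,\alpha$. ∎

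**Theorem 16.** Let an identifiable set $Y$ be described by a formula of size $S$. One can construct in polynomial time a directed graph with $N=O(S)$ inner nodes and in- and out-degrees at most 4, whose path set $X$ is identifiable and satisfies
$$\kappa(Y)\le\kappa(X)\le(2N+1)\,\kappa(Y).$$

*Proof.* Take the graph of Lemma 14 and tap its unmarked inner nodes $v_1,\dots,v_k$ in turn. This adds $2k$ nodes and keeps all in- and out-degrees at most 4. Let $\alpha_i,\beta_i$ belong to the $i$th tap, and put $Z_i=\{\alpha_l,\beta_l:l>i\}$.

By Lemma 15, the path sets are the original ones with $Z_0$ added, together with
$$Z_i\cup\{\alpha_i\},\qquad Z_i\cup\{\beta_i\},\qquad Z_{i-1},\qquad Z_{i-1}\cup\{v_i\}\qquad(1\le i\le k).$$
Their restrictions to the marked nodes still form $Y\cup\{0\}$. The unit vector of each unmarked node is now a path vector or a difference of two. Hence $X$ is identifiable.

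A quiet vector for $Y$, extended by zeros, is quiet for $X$. This gives the first inequality. Conversely, a quiet $w$ for $X$ has $|w(v)|\le2$ at every unmarked node. Its marked part, divided by $2N+1$, is therefore quiet for $Y$. Since $\kappa(Y)\ge1$, the second inequality follows. ∎

**Corollary 17.** The largest optimal error of an identifiable directed graph with at most $N$ inner nodes is $2^{\Theta(N\log N)}$. This remains true for in- and out-degrees at most 4.

*Proof.* Theorems 8 and 16 and Proposition 4 give error at least $n^{n-2}$ with $O(n)$ nodes, for every power of two $n\ge2$. Proposition 6 gives the upper bound. ∎

**Corollary 18.** For some $c>0$, it is NP-hard to approximate the optimal error of these graphs within a factor $N^{cN}$.

*Proof.* Take a 3-SAT instance, and let $n\ge2$ be the least power of two that is at least its size. Extend the circuit for $Y_n$ with a second mode, which reads an assignment and a coordinate. In this mode it outputs the unit vector of that coordinate if the assignment is satisfying, and $0$ otherwise. The circuit still has size $O(n)$. Its range $Y$ contains $Y_n$, so it is identifiable. Apply Theorem 16.

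If the instance is satisfiable, then $\kappa(Y)=1$ and the error is at most $N^3(2N+1)^2$. Otherwise $Y=Y_n$ and the error is at least $n^{n-2}$. As $N=\Theta(n)$, the ratio exceeds $N^{cN}$ for a suitable $c>0$ and all large $n$. ∎

The error always lies between 1 and $3N^{N+2}$, so Corollary 18 is tight up to the value of $c$.

## 6. Paths with random edge delays

Now let $N$ be the number of edges of a directed graph, and let a probe count its edge traversals. This is the directed form of the model in [1, Section 6], with access points $s$ and $d$. Flow conservation prevents full identifiability, so we measure the error on $\operatorname{span}X$, as in Section 3.

The bound for nodes does not carry over automatically. A large quiet vector of edge weights could be almost orthogonal to $\operatorname{span}X$, and we have to rule this out.

**Theorem 19.** The largest optimal error of a directed graph with at most $N$ edges is $2^{\Theta(N\log N)}$. This remains true for in- and out-degrees at most 3.

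*Proof.* Proposition 6 gives the upper bound. For the lower bound, let $\psi$ be a formula of size $O(n)$ that describes $Y_n$ on the variables $z_1,\dots,z_r$, where $r=5n$. Add a variable $z_0$. For each $1\le i\le r$, add a variable $y_i$ and three clauses expressing $y_i=z_0\wedge z_i$. With the $y_i$ placed first, the new formula also describes $Y_n$. Apply Lemma 14 to obtain a graph with $N=O(n)$ edges.

Let $w$ attain $\kappa(Y_n)$. Put weight $w_i$ on the unique edge entering the $i$th marked node, and zero elsewhere. The resulting vector $\omega$ is quiet.

Each satisfying assignment $z$ of $\psi$, together with a value of $z_0$, determines a path $x(z_0,z)$ as follows. Choose the first true literal of each clause. Put a switch in state 0 if its literal is true, and in state 1 otherwise.

Whether this path uses a given edge depends only on one variable, or on the variables of one clause. So each coordinate of $x(z_0,z)$ either does not depend on $z_0$, or depends only on $(z_0,z_i)$ for a single $i\in\{1,\dots,r\}$. Therefore
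$$x(1,z)-x(0,z)=t_0+\sum_{i=1}^rz_it_i$$
for fixed vectors $t_i$ with $\|t_i\|_\infty\le2$.

The left side lies in $\operatorname{span}X$, and its inner product with $\omega$ is $\sum_{i=1}^r w_iz_i$. The vectors $(z_1,\dots,z_r)$ range over $Y_n$, which contains $0$ and spans $\mathbb R^r$. Hence $t_i\in\operatorname{span}X$ and $\omega^\top t_i=w_i$ for all $i\ge1$.

The orthogonal projection of $\omega$ onto $\operatorname{span}X$ is thus a quiet vector of norm at least $\kappa(Y_n)/(2\sqrt N)$. Proposition 4(a) gives $\mathrm{Err}(X)\ge n^{n-2}/(4N)$. ∎

Here too, a second visit removes the difficulty.

**Proposition 20.** Suppose that every node and edge lies on an $s$–$d$ walk. Let $L\supseteq\operatorname{span}X$ be the space of edge vectors conserved at all inner nodes. Some design on walks with at most two visits per node has error at most $16N^4$ on $L$.

*Proof.* Take the two trees from Theorem 9, now with edge vectors $A_u$ and $B_v$. For a uniformly chosen edge $e=(u,v)$, sample the walk $x_e=A_u+e+B_v$.

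Let $w\in L$. For an inner node $v$, let $\bar w_v$ be the flow of $w$ through $v$, and let $e(v)$ be the edge entering $v$ in the tree from $s$. Since $x_{e(v)}=A_v+B_v$,
$$w=\sum_ew_ex_e-\sum_v\bar w_vx_{e(v)} .$$
Take the inner product with $w$ and apply Cauchy–Schwarz. Using $\sum_v\bar w_v^2\le N\|w\|^2$ and $\|x_e\|^2\le4N$, we obtain
$$\|w\|^2\le(1+\sqrt N)^2\sum_e(w^\top x_e)^2\le16N^3\,w^\top Mw .$$
So every eigenvalue of $M$ on $L$ is at least $1/(16N^3)$. ∎

## 7. Exploration in online bandits

The regret bound of Cesa-Bianchi and Lugosi [14] depends on the least eigenvalue $\lambda(p)$ of $\sum_xp(x)xx^\top$ on the span of the actions. Uniform exploration makes this eigenvalue too small on a grid, and Hallak and Mannor [1, Section 7] propose optimizing $p$. Our results show where such optimization can succeed.

**Corollary 21.** For the paths of any DAG with $N$ edges, some $p$ has $\lambda(p)\ge1/(16N^3)$. There are bounded-degree directed graphs with $N$ edges whose paths satisfy $\lambda(p)\le2^{-\Omega(N\log N)}$ for every $p$.

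*Proof.* For the first claim, discard all nodes and edges on no $s$–$d$ path. Then use the proof of Proposition 20 and the inequality $\sum_xp(x)xx^\top\succeq M(p)$. For the second, a quiet $w\in\operatorname{span}X$ gives $\lambda(p)\le\|w\|^{-2}$, and the proof of Theorem 19 supplies such a vector. ∎

This limits the eigenvalue criterion. It is not a lower bound on regret, since the dependence on $\lambda(p)$ can be avoided by a change of basis [15].

## 8. Conclusions

We determined the worst-case error of optimal path sampling with node delays, up to a constant factor for DAGs and up to a constant in the exponent otherwise. Beyond acyclic graphs, no improvement of the method in [1] can guarantee polynomial error, because the optimal design itself does not. The cause is the exclusion of cycles. By Theorem 9 and Proposition 20, it costs a factor $2^{\Theta(N)}$ in the worst undirected network with node delays, and $2^{\Theta(N\log N)}$ in the worst directed network with either kind of delay.

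The constants in the exponents remain open. For undirected graphs, our bounds place the base between $4^{1/7}$ and $16$. We also do not know whether planar directed graphs can have superexponential error.
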